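# The Size of Minimal Kernel-Based Networks for Smooth Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting kernels from a Parzen classifier leaves a very restricted network: an unweighted vote of equal hyperspheres, each placed on a learning sample and carrying its label. We determine how small this network can be made for two overlapping classes in a fixed dimension $d\ge4$, whose densities cross transversally along a closed boundary of smoothness $\beta>2$. The radius may be any sufficiently small constant, and all orders are given up to logarithmic factors.

With $\varepsilon^{-d}$ learning samples, the worst-case number of kernels needed to come within $\varepsilon^2$ of the Bayes error is $\varepsilon^{-\max(1,(d-1)/\beta)}$. No layered network of threshold or hyperspheric units needs fewer weights in the worst case, whatever its depth. For two normal classes separated by an ellipsoid with distinct axes the answer is $1/\varepsilon$, an exponent independent of $d$.

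We also treat smaller learning sets. For $\beta\ge d/6$, selecting kernels on a test set attains the minimax rate of convergence, and for $d/6\le\beta\le d/2$ it does so with the smallest possible size. For $\beta\ge d/2$, $d\ge30$ and bounded radius, with high probability every choice of $K$ out of $N$ kernels has excess error at least of order $K^{-1}N^{-140/(d-4)}$.

## Introduction

A Parzen classifier stores one kernel for every learning sample, and it has long been the practice to keep only some of them ([Fukunaga 1989]). Kraaijveld and Duin [Kraaijveld 1991] studied the result as a *kernel-based network*. They showed that a subset of $K$ out of $N$ kernels can be validated on a test set of size proportional to $K\log(eN/K)$. They expected a moderate $K$ to suffice, but warned that the general feedforward networks of [Baum 1989] have more freedom to approximate the Bayes classifier. This leaves their main question open: *how many kernels must be kept for a prescribed performance, and how much is lost because kernels can only be selected?*

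Later work has approached this question from two sides. Coresets and kernel thinning ([Phillips 2020], [Dwivedi 2024]) select samples so as to reproduce the Parzen estimate. They thereby also reproduce its bias, which typically limits the excess error to order $N^{-4/(d+4)}$ ([Hall 2005]).

Approximation theory, on the other side, allows free parameters. A polytope approximates a convex body to distance $\varepsilon$ with order $\varepsilon^{-(d-1)/2}$ facets ([Dudley 1974]), and higher smoothness of a boundary can be exploited by deep ReLU networks ([Petersen 2018]). One layer of threshold units with real weights approximates functions at the optimal order up to smoothness $(d+1)/2$ ([Yang 2024], [Mao 2024]). The range between this and the barrier $1/K$ for layered threshold networks ([Kong 2025]) is left open in these papers. None of these constructions has unit weights, a common radius and positions dictated by a sample.

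We answer the question for smooth boundaries in three steps, after the model has been defined. First we find the minimal size for every smoothness $\beta>2$ when the learning set is large. It turns out that *selection alone is as economical as any layered network of binary units*, up to logarithms and in the worst case. Next we bound the size from both sides when the learning set is small. The last part shows that the test set procedure of [Kraaijveld 1991] attains the minimax rate of [Mammen 1999] for $d/6\le\beta\le d/2$, and that a restricted search does so for all larger $\beta$.

## A Class of Networks and Problems

A *sample* is a pair $(x,\theta)$ in $\mathbb R^d\times\{-1,+1\}$. The *learning set* has $N$ samples and the *test set* has $m$, all drawn independently. A subset $I$ of the learning set and a radius $r$ define the *vote*

$$F(x)=\sum_{i\in I}\theta_i\,\mathbf 1[\,|x-x_i|\le r\,].$$

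The corresponding *subnetwork* $f$ has size $K=|I|$. It outputs $+1$ where $F>0$ and $-1$ elsewhere.

Throughout, $d\ge4$, $D=d-1$ and $\beta>2$. The $C^\alpha$ norm bounds all derivatives of order less than $\alpha$, together with the Hölder constant $[\cdot]_\alpha$ of the highest of them, with exponent $\alpha+1-\lceil\alpha\rceil$. Let $p_+$ and $p_-$ be the class densities multiplied by their priors, and let $p=p_++p_-$. A problem belongs to $\mathcal P(\beta,L)$ if there is a function $\varphi$ with nonempty zero set $\Gamma$ such that:

- **(A)** $\|\varphi\|_{C^\beta}\le L$, $\;|\varphi|+|\nabla\varphi|\ge1/L$, and $\varphi\le-1/L$ for $|x|\ge1$.
- **(B)** $p\le L$, and $p_\pm\ge1/L$ for $|x|\le2$. The difference $p_+-p_-$ has the sign of $\varphi$, and $|\varphi|p/L\le|p_+-p_-|\le L|\varphi|p$.

The Bayes classifier $f^*$ is the sign of $\varphi$. The *excess error* of $f$ is $\mathcal E(f)=\int_{f\ne f^*}|p_+-p_-|$.

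Let $s(x)$ be the distance to $\Gamma$, given the sign of $\varphi$, and let $\nu=\nabla s$. By (A) there is an $r_0\le1/100$, depending on $d,\beta,L$, with two properties. The Hessian of $s$ has norm at most $1/(100r_0)$ on $\{|s|\le10r_0\}$. Within distance $10r_0$ of each of its points, $\Gamma$ is the graph over its tangent plane of a function $g$ of bounded $C^\beta$ norm. Unless stated otherwise, *the radius is any fixed $r\le r_0$.*

Constants $c,C$ depend only on $d,\beta,L,r$. The number $\varepsilon>0$ is sufficiently small, and $\lambda=\ln(1/\varepsilon)$. Since $|\varphi|$ is comparable to $|s|$ for $|x|\le2$, and $\Pr(|\varphi|\le t)\le Ct$, condition (B) gives

$$\mathcal E(f)\asymp\int_{f\ne f^*}|s|\,dx\qquad\text{if } f=-1 \text{ for } |x|>2,\tag{1}$$

$$\Pr(f\ne f^*)\le C\sqrt{\mathcal E(f)}\qquad\text{for every } f.\tag{2}$$

## Minimization with a Large Learning Set

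We use kernels that lie on their own side of $\Gamma$ and protrude only slightly through it. Their vote increases as $\Gamma$ is crossed. It is therefore enough to give the vote a steep slope and to make it nearly vanish on $\Gamma$.

Put $\tau=r/100$. For $\gamma\in\Gamma$, $\sigma=\pm1$ and $0\le t\le\tau$, the *tangent kernel* $(\gamma,\sigma,t)$ has label $\sigma$ and centre $y=\gamma+\sigma(r-t)\nu(\gamma)$. Let $x$ lie in the *tube* $\{|s|\le3\tau\}$, with $|x-y|\le r+\tau$. Taylor's formula for $s$ gives

$$\sigma\langle y-x,\nu(x)\rangle\ \ge\ r-4\tau-\frac{(r+\tau)^2}{200r}\ \ge\ \frac{|y-x|}2 .$$

So moving $x$ in the direction $\sigma\nu$ reduces $|x-y|$ at rate at least $1/2$. It follows that any vote $F$ of tangent kernels is nondecreasing along $\nu$ in the tube. Moreover, if $F'$ is obtained by displacing each centre by at most $\varepsilon$, then within the tube

$$F'(x-2\varepsilon\nu)\le F(x)\le F'(x+2\varepsilon\nu).\tag{3}$$

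The kernel $(\gamma,\sigma,t)$ contains a point $x$ of the tube exactly when $t\ge h(x)$, where

$$h(x)=r-\sigma\langle x-\gamma,\nu(\gamma)\rangle-\sqrt{r^2-|\pi(x-\gamma)|^2}.$$

Here $\pi$ projects onto the tangent plane at $\gamma$, and $h=\infty$ if $|x-\gamma|>2r$ or the root is undefined. We have $h(\gamma)=0$, and $h(x)\ge|x-\gamma|^2/(3r)$ on $\Gamma$.

Fix a smooth function $\psi$ which is 1 on $(-\infty,1/2]$, is 0 on $[1,\infty)$, and has negative derivative in between. For $\omega^2\le\tau$ we call $\Psi=\psi(h/\omega^2)$ the *profile* with base point $\gamma$, sign $\sigma$ and width $\omega$. For $a\ge0$,

$$\lfloor a\Psi\rfloor=\sum_{1\le j\le a}\mathbf 1[h\le t_j],\qquad t_j=\omega^2\max\{t:a\psi(t)\ge j\}.\tag{4}$$

Thus at most $a$ tangent kernels reproduce $\sigma a\Psi$ in the tube, with an error of at most one vote however large $a$ is.

The next two lemmas build any $C^\beta$ function on $\Gamma$ from profiles. They combine inexact approximation at one scale (compare [Maz'ya 2007]) with correction at finer scales (compare [Floater 1996]). On a graph patch of $\Gamma$ we regard functions as functions on $\mathbb R^D$, supported away from the edge of the patch. Write $\|T\|_{\alpha,\rho}=\|T(\rho\,\cdot)\|_{C^\alpha}$. Fix an integer $q>\max(\beta,d)$ and put $\delta=\min(1,\beta-2)$.

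**Lemma 1:** *For every $\zeta>0$ there is a $J$ such that, for sufficiently small $\rho$, every $T$ with $\|T\|_{q+1,\rho}\le a$ can be written on the patch as*

$$T=\sum_i\sigma_ia_i\Psi_i+E'+E'',\qquad\|E'\|_{q,\rho}\le\zeta a,\qquad\|E''\|_{\beta,\rho}\le J\rho^\delta a .$$

*Here $0\le a_i\le Ja$, and $\Psi_i$ has sign $\sigma_i$ and width between $\rho/J$ and $\rho$. A ball of radius $\rho$ contains at most $J$ base points, and all terms are supported within $C\rho$ of the support of $T$.*

**proof:** Take $a=1$ and rescale the coordinates by $\rho$. Let $\chi_z$, $z\in\mathbb Z^D$, be a smooth partition of unity by translates. Write each nonzero piece as $\chi_zT=\chi_z(T+1)-\chi_z$. Both terms are nonnegative and bounded in $C^{q+1}$. We approximate the first with sign $\sigma=+1$ and the second with sign $\sigma=-1$.

Let $V$ be one of these terms. Let $Q$ be the quadratic Taylor term of $h$ on the patch, for base point $\rho z$ and sign $\sigma$. It ranges over a compact set of positive definite forms. The convolution of $V$ with the normalized function $\psi(Q/\eta^2)$ is within $C\eta$ of $V$ in $C^q$. A Riemann sum, with mesh depending only on $\eta$, is within $\eta$ of the convolution in $C^q$. This sum is a nonnegative combination of functions $\psi(Q(v-v_i)/\eta^2)$. The pieces have bounded overlap, so for small $\eta$ the total error $E'$ has norm at most $\zeta$.

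Now replace each of these functions by the profile with base point $\rho v_i$ and width $\eta\rho$. This is $\psi(H_i/\eta^2)$, where $H_i(v)=\rho^{-2}h_i(\rho v)$. Both functions vanish outside the unit ball about $v_i$. On that ball, Taylor's formula and the Hölder continuity of the Hessian of $g$ give

$$\|H_i-Q(\cdot-v_i)\|_{C^\beta}\le C\rho^\delta .$$

The error $E''$ of the replacement therefore has norm at most $C(\eta)\rho^\delta$. ❑

Let $\rho_k=2^{-k}\rho_0$. Let $P_k$ be convolution with a fixed smooth kernel that reproduces polynomials of degree $q$, scaled to have support of radius $\rho_k$. For $\alpha\le q$, Taylor's formula gives

$$\|T-P_kT\|_\infty+\|(P_k-P_{k-1})T\|_{q+1,\rho_k}\le C\rho_k^\alpha[T]_\alpha.\tag{5}$$

**Lemma 2:** *Let $R$ have $C^\beta$ norm $O(1)$ on $\Gamma$, and let $S\ge2$. There is a family of tangent kernels whose vote $F_1$ satisfies $|F_1-SR|\le C\ln S$ on $\Gamma$. Its size is at most $CS^{\max(1,D/\beta)}$, with an extra factor $\ln S$ if $\beta=D$. A set of diameter $\varepsilon\le S^{-1/\beta}$ contains at most $C(\ln S+S\varepsilon)$ of its centres.*

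**proof:** By a partition of unity we may assume that $R$ is supported inside one patch. Start with $R_0=R$ and $T_0=P_0R$. Given $T_k$, apply Lemma 1 at scale $\rho_k$ to write $T_k=\Sigma_k+E_k$, where $\Sigma_k$ is the sum of profiles and $E_k=E_k'+E_k''$. Then put

$$R_{k+1}=R_k+E_k,\qquad T_{k+1}=P_{k+1}R_{k+1}-P_kR_k .$$

The supports grow by at most $C\rho_0$ in total, so they stay in the patch.

We claim that $\|T_k\|_{q+1,\rho_k}\le A\rho_k^\beta$ for a constant $A$. Suppose this holds for all $j<k$. We have

$$T_k=(P_k-P_{k-1})\Big(R+\sum_{j<k}E_j\Big)+P_{k-1}E_{k-1}.$$

Apply (5) with $\alpha=q$ to each $E'_j$, and with $\alpha=\beta$ to $R$ and each $E_j''$. The last term has norm at most $C\|E_{k-1}\|_\infty$. This gives

$$\|T_k\|_{q+1,\rho_k}\le C\rho_k^\beta\Big(1+A\sum_{j<k}\big(\zeta\,2^{-(k-j)(q-\beta)}+J\rho_j^\delta\big)\Big)\le C'\rho_k^\beta\big(1+A\zeta+AJ\rho_0^\delta\big),$$

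where $C'$ does not depend on $\zeta$, $\rho_0$ or $A$. Choose first $\zeta$ small, then $\rho_0$ small, and then $A$ large enough to close the induction and to cover $k=0$. This proves the claim.

The definitions telescope to

$$R-\sum_{j\le k}\Sigma_j=R_k-P_kR_k+E_k,$$

which is $O(\rho_k^\beta)$ by the same estimate. Stop at the first $k$ with $\rho_k^\beta\le1/S$. Replace each term $S\sigma_ia_i\Psi_i$ by $\sigma_i\lfloor Sa_i\Psi_i\rfloor$, which is a vote by (4). There are $O(\ln S)$ scales, and a point of $\Gamma$ meets $O(1)$ profiles at each. The error is therefore $O(\ln S)$.

Scale $j$ has $O(\rho_j^{-D})$ profiles of at most $CS\rho_j^\beta$ kernels each. Summing $S\rho_j^{\beta-D}$ gives the size. Finally, projection onto $\Gamma$ is Lipschitz on $\{|s|\le r\}$. So the centres in a set of diameter $\varepsilon$ come from $O(1)$ profiles per scale, and by (4) each profile contributes at most $1+CS\varepsilon\rho_j^{\beta-2}$ of them. ❑

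**Theorem 1:** *Let the problem belong to $\mathcal P(\beta,L)$ and let $N\ge C\lambda\varepsilon^{-d}$. With probability at least $1-\varepsilon^2$ there is a subnetwork $f$ of size*

$$K\le C\,(\lambda/\varepsilon)^{\max(1,\,D/\beta)},$$

*with an extra factor $\lambda$ if $\beta=D$, which agrees with the Bayes classifier wherever $|s|\ge3\varepsilon$. In particular $\mathcal E(f)\le C\varepsilon^2$. It uses only samples whose label is the Bayes label.*

**proof:** We first create the slope. Choose $O(1)$ positive profiles of width $\sqrt\tau$ such that at every point of $\Gamma$ one of them has $0.6\le h/\tau\le0.9$. Let $U$ be their sum. By the monotonicity above, the derivative of $h$ along $\nu$ is at most $-1/2$ where $0<h<\tau$. Hence $U$ is nondecreasing along $\nu$ in the tube, with derivative at least $c$ where $|s|\le c$.

Put $S=C_1\lambda/\varepsilon$. Let $F_0$ be the sum of the votes $\lfloor S\Psi\rfloor$ over these profiles, which takes $O(S)$ kernels. Let $F_1$ be given by Lemma 2 for $R=-U$, and let $F=F_0+F_1$. For $x=\gamma+s\nu(\gamma)$ with $0\le s\le3\tau$,

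$$F(x)\ \ge\ SU(x)-C+F_1(\gamma)\ \ge\ S\big(U(x)-U(\gamma)\big)-C\ln S\ \ge\ cSs-C\ln S .$$

The symmetric bound holds for $s\le0$. If $C_1$ is large, $F$ has the strict sign of $s$ for $\varepsilon\le|s|\le3\tau$. By (3), the sign remains correct for $3\varepsilon\le|s|\le3\tau$ after the centres are displaced by at most $\varepsilon$.

No displaced positive kernel reaches $\{s\le-2\tau\}$, and no negative one reaches $\{s\ge2\tau\}$. Every point of the latter set is within $r-\tau$ of $\{s\ge r+\tau\}$. Add $O(1)$ positive kernels on a $\tau/2$-net of $\{s\ge r+\tau\}$. After displacement they still cover $\{s\ge2\tau\}$ and lie in $\{s>0\}$. The classification is now correct wherever $|s|\ge3\varepsilon$.

It remains to put the kernels on samples. Divide space into cubes of diameter $\varepsilon$. Each cube contains $O(\lambda)$ centres. A cube that contains a centre lies entirely on the side of its label, and within $|x|\le2$. By (B), Chernoff's inequality and a union bound, with probability at least $1-\varepsilon^2$ every such cube has at least as many samples of that label as centres. Move the centres to distinct samples. ❑

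We now compare this with the networks of [Baum 1989]. In a *general network*, every unit thresholds a linear function of $x$, $|x|^2$ and the outputs of earlier units. This includes hyperspheres with arbitrary centres and radii. Thresholds are counted as weights, so a subnetwork of size $K$ has $O(K)$ weights. Part (a) below is the usual capacity argument. Part (b) is a counterpart, for decision boundaries, of the barrier in [Kong 2025].

**Theorem 2:** *(a) If $L$ is large enough, then for every small $\varepsilon$ there is a problem in $\mathcal P(\beta,L)$ on which every general network with $\mathcal E\le\varepsilon^2$ has at least $c\,\varepsilon^{-D/\beta}/\lambda$ weights.*

*(b) Take a problem in $\mathcal P(\beta,L)$ whose boundary has a point with pairwise distinct principal curvatures. Let $f$ be any function of the indicators of $K$ balls or halfspaces. If $\mathcal E(f)\le\varepsilon^2$, then $K\ge c/(\varepsilon\lambda)$, where $c$ depends on the problem.*

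**proof:** Write $x=(u,x_d)$, and let $\varepsilon'=C_0\varepsilon$ with $C_0$ large.

(a) Fix a smooth $\varphi_0$ which satisfies (A), has $|\varphi_0|\le1/2$, and equals $x_d$ near the origin. Put $\rho=\varepsilon'^{1/\beta}$. Near $u=0$ place $M\asymp\rho^{-D}$ disjoint translates $b_j(u)$ of a smooth nonnegative bump of width $\rho$ and height $\varepsilon'$. For $z\in\{0,1\}^M$ let

$$\varphi_z=\varphi_0+\chi(x_d)\sum_jz_jb_j(u),$$

where $\chi$ is a fixed cutoff equal to 1 near 0. Define $\tilde\varphi_z$ in the same way, with a cutoff that is 1 for $|x_d|\le2\varepsilon'$ and 0 for $|x_d|\ge3\varepsilon'$. Take $p$ uniform on $|x|\le2$ and $p_\pm=p(1\pm\tilde\varphi_z)/2$. These problems satisfy (A) and (B) with $\varphi_z$, if $L$ is large.

On the set $W_j=\{-b_j(u)<x_d<0\}$ the Bayes label is $+1$ exactly when $z_j=1$. The $W_j$ have equal volumes, with total of order $\varepsilon'$. Suppose that every $z$ has a network with at most $W$ weights and $\mathcal E\le\varepsilon^2$. By (2), each network errs on at most a tenth of $\bigcup W_j$.

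Choose one uniform point in each $W_j$. By Markov's inequality there is a choice for which at least half of the networks make at most $M/5$ errors. A Hamming ball of radius $M/5$ has at most $2^{3M/4}$ elements, so the networks produce at least $2^{M/4-1}$ dichotomies of these points. On the other hand, there are at most $(W+d+2)^{2W}$ topologies, and counting unit by unit shows that each produces at most $(M+1)^W$ dichotomies. Hence $W\ge cM/\ln M$.

(b) Near the given point write $\Gamma$ as $x_d=g(u)$, with $g(0)=0$, $\nabla g(0)=0$ and Hessian $\mathrm{diag}(\kappa_k)$ at 0. The boundary of a ball or halfspace is the zero set of a polynomial $\alpha|x|^2+\langle a,x\rangle+a_0$ with unit coefficient vector. Let $G(u)$ be its restriction to $\Gamma$. We claim that on a fixed small cube about 0,

$$\mathrm{vol}\{|G|\le t\}\le Ct\ln(1/t).\tag{6}$$

By compactness it suffices to prove this in a neighbourhood of each coefficient vector. It is clear if $G(0)\ne0$ or $\nabla G(0)\ne0$. Otherwise $(\alpha,a_d)\ne0$, and the Hessian of $G$ at 0 is $\mathrm{diag}(2\alpha+a_d\kappa_k)$. At most one entry vanishes. As $D\ge3$, two entries are nonzero, say the first two.

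Fix the other coordinates. Locally $G$ is strictly convex or concave in each of $u_1,u_2$, and its gradient in these two variables is a bi-Lipschitz map. The part where this gradient has size about $2^{-j}$ lies in a disc of radius $C2^{-j}$. Integrating along the coordinate with the larger partial derivative shows that it meets $\{|G|\le t\}$ in area at most $Ct$. The part where the gradient is below $\sqrt t$ also has area at most $Ct$. Summing over $j$ gives (6).

Consider the segments $\{(u,g(u)+t):|t|\le\varepsilon'\}$ over the cube. By (6), each of the $K$ boundaries meets a fraction at most $C\varepsilon'\lambda$ of them. If $K<c/(\varepsilon\lambda)$, then $f$ is constant on half of the segments. It then errs on a volume of order $\varepsilon'$, which contradicts (2) for large $C_0$. ❑

In a layered network only the first layer sees the input, so (b) applies at every depth. For large $L$ the class contains problems to which (b) applies. Theorems 1 and 2 therefore determine the worst-case size, up to logarithms, for every $\beta>2$. For normal classes they determine it for the individual problem.

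**Corollary 1:** *Consider two normal classes in $\mathbb R^d$, $d\ge4$, for which the Bayes region of class $+1$ is the interior of an ellipsoid with pairwise distinct axes. Fix a sufficiently small radius and let $N\ge C\lambda\varepsilon^{-d}$. With probability tending to one as $\varepsilon\to0$, the smallest subnetwork with $\mathcal E\le\varepsilon^2$ has size between $c/(\varepsilon\lambda)$ and $C\lambda/\varepsilon$. The constants depend on the problem and the radius.*

**proof:** After translating and scaling, (A) and (B) hold with $\varphi=(p_+-p_-)/p$ and $\beta=d$. The principal curvatures at the end of an axis are distinct. Apply Theorem 2(b), and Theorem 1 with a constant multiple of $\varepsilon$. ❑

## Minimization with a Small Learning Set

Theorem 1 needs samples within distance $\varepsilon$ of prescribed positions. *What can be achieved when the learning set is much too sparse for this?* We will need two known results.

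**Theorem 3** *[Logvinenko 1974]: Let a measurable set $E\subset\mathbb R^d$ occupy a fixed positive fraction of every cube of some fixed side. Then $\|\hat v\|_{L^2(E)}\ge c\|\hat v\|_2$ for all $v\in L^2$ supported in a fixed ball. Here $\hat v$ is the Fourier transform, and $c$ depends on $E$ and the ball.*

**Theorem 4** *[Bansal 2019, Theorem 1.2]: Let $z\in[0,1]^N$ be rounded in steps, in which coordinates equal to 0 or 1 stay fixed. On each step one may impose homogeneous linear constraints, at most half as many as there are fractional coordinates. The steps can be chosen at random so that they end in $z'\in\{0,1\}^N$ and, for all $a\in[-1,1]^N$ and $t>0$,*

$$\Pr\big(|\langle a,z'-z\rangle|\ge t\big)\le2\exp\Big(-\frac{c\,t^2}{t+\sum_iz_i}\Big).$$

The first of these yields a quantitative form of the classical solvability of convolution equations ([Ehrenpreis 1960]). Let $B$ be the ball of radius $r$ about the origin, and let $H^a$ denote the $L^2$ Sobolev space of order $a$.

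**Lemma 3:** *For every $\Phi\in H^{(d+1)/2}$ there is a function $w_0$, supported in $|x|\le1.2+r$, such that $w_0*\mathbf 1_B=\Phi$ for $|x|<1.2$ and $\|w_0\|_2\le C\|\Phi\|_{H^{(d+1)/2}}$.*

**proof:** Let $k(\xi)=(1+|\xi|)^{-(d+1)/2}$. By the asymptotics of Bessel functions, the set where $|\hat{\mathbf 1}_B|\ge ck$ satisfies the hypothesis of Theorem 3. There is a compactly supported distribution $\kappa$ with $\hat\kappa\asymp k$: take $\hat\kappa=k*|\hat\chi|^2$ for a smooth bump $\chi$. For smooth $v$ supported in $|x|<1.2$, Theorem 3 applied to $v*\kappa$ gives

$$\|v*\mathbf 1_B\|_2\ge c\|v\|_{H^{-(d+1)/2}} .$$

The functional $v*\mathbf 1_B\mapsto\int v\Phi$ is therefore well defined and bounded on a subspace of $L^2(|x|\le1.2+r)$. The Riesz representation theorem gives $w_0$. ❑

Rounding under linear constraints is known to improve on random sampling for zonoids and for networks with free parameters ([Matoušek 1996], [Siegel 2023]). Here the constraints are needed only next to $\Gamma$, which saves one dimension.

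**Theorem 5:** *Let the problem belong to $\mathcal P(\beta,L)$, let $b=\min(\beta,d/2)$, and let $N\ge C\lambda^5\varepsilon^{-(3d-2)/(2b)}$. With probability at least $1-\varepsilon^2$ there is a subnetwork, with all centres in $|x|\le3/2$, such that*

$$K\le C\lambda^5\varepsilon^{-D/b}\qquad\text{and}\qquad\mathcal E\le C\varepsilon^2 .$$

**proof:** Put

$$\rho=\varepsilon^{1/b},\qquad A=\lambda\rho^{b-d/2},\qquad S=\lambda^4\rho^{1-b-d/2},\qquad K_1=SA=\lambda^5\rho^{-D}.$$

By ignoring samples we may assume that $N$ is a large constant multiple of $K_1\rho^{-d/2}$. The construction has four steps.

*1. Deconvolution.* We use the operators $P_k$ in $\mathbb R^d$. Let $k_*$ be the first index with $\rho_k\le\rho$. Let $\chi_k$ be a cutoff, smooth at scale $\rho_k$, which is 1 for $|s|\le\rho_k$ and 0 for $|s|\ge3\rho_k$. Let $\chi$ be a fixed cutoff equal to 1 for $|x|\le2$. Define

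$$\Phi=\chi P_0\varphi+\sum_{k=1}^{k_*}\chi_k(P_k-P_{k-1})\varphi .$$

By (5), $|\Phi-\varphi|\le C\varepsilon+C\rho_0^{b-1}|s|$ for $|x|\le2$. Fix $\rho_0$ so small that the last term is at most $|\varphi|/2$.

Term $k$ of the sum has support of volume $O(\rho_k)$, and its derivatives of order $j\le q$ are $O(\rho_k^{b-j})$. By interpolation, its $H^{(d+1)/2}$ norm is $O(\rho_k^{b-d/2})$. Hence $\Phi$ has norm at most $CA$. The same derivative bounds give $|P_{k_*}\Phi-\Phi|\le C\varepsilon$.

Take $w_0$ from Lemma 3 and let $w=P_{k_*}w_0$. It is supported in $|x|\le1.3$ and satisfies

$$\|w\|_2\le CA,\qquad\|w\|_\infty\le CA\rho^{-d/2},\qquad f^*\cdot(w*\mathbf 1_B)\ge c|s|-C\varepsilon\ \text{ for }|x|\le1.1.\tag{7}$$

*2. Fractional selection.* Let $v_i(x)=\theta_i\mathbf 1[|x-x_i|\le r]$ and

$$z_i=\frac{S\max(\theta_iw(x_i),0)}{N\,p_{\theta_i}(x_i)} .$$

By (7) and (B), $0\le z_i\le1$. The sum $\sum z_iv_i(x)$ has mean $S(w*\mathbf 1_B)(x)$, and

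$$\sum_i\mathbb E z_i^2\le CS^2A^2/N\le CK_1\rho^{d/2}.$$

Apply Bernstein's inequality, for each class separately, to the balls of radii $r\pm1/N$ centred on a $1/N$-net. These bracket every ball of radius $r$, and the means for two brackets differ by $O(1)$. With probability at least $1-\varepsilon^2/2$ we obtain $\sum z_i\le CK_1$ and

$$\sup_x\Big|\sum_iz_iv_i-S(w*\mathbf 1_B)\Big|\le C\sqrt{\lambda K_1\rho^{d/2}}+C\lambda\le S\varepsilon.\tag{8}$$

*3. Rounding.* Let $\mathcal H$ be the $L^2$ space on $\{|s|\le\rho\}$ with measure $dx/\max(|s|,\varepsilon)$. For $n\ge16$, divide $\Gamma$ into at most $n/16$ cells of diameter $O(n^{-1/D})$. Let $V_n\subset\mathcal H$ consist of the functions that are constant on the column of normal segments over each cell.

The part of $\Gamma$ within distance $t$ of a sphere of radius $r$ has area $O(t)$. Indeed, the squared distance to the centre is uniformly convex on the local graph, and one integrates in polar coordinates about its minimum. It follows that

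$$\mathrm{dist}(v_i,V_n)^2\le C\lambda(n^{-1/D}+\rho).$$

Apply Theorem 4 in phases. A phase starts with $n\ge16$ fractional coordinates and ends when at most $n/2$ remain. Let $v_i^\perp$ be the component of $v_i$ orthogonal to $V_n$. Throughout the phase, require of each step $y\in\mathbb R^n$ that:

- $\sum y_i=0$;
- $\sum y_iv_i$ is orthogonal to $V_n$;
- $y$ is orthogonal to the first $\lfloor n/8\rfloor$ right singular vectors of the map $y\mapsto\sum y_iv_i^\perp$.

These are at most $n/4$ constraints. The squared singular values sum to $\sum\|v_i^\perp\|^2$, so the remaining ones are at most $8\max\|v_i^\perp\|^2$. The total displacement $y$ in a phase has $\|y\|_2^2\le\min(n,2\sum z_i)$. Since $K_1\ge\rho^{-D}$,

$$\Big\|\sum_iy_iv_i\Big\|_{\mathcal H}^2\le C\lambda(n^{-1/D}+\rho)\min(n,K_1)\le C\lambda\rho K_1 .$$

When fewer than 16 fractional coordinates remain, impose no constraints.

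The result selects $O(K_1)$ samples. As there are $O(\lambda)$ phases, the rounding error $e=\sum(z_i'-z_i)v_i$ satisfies

$$\|e\|^2_{\mathcal H}\le C\lambda^3\rho K_1=CS^2\varepsilon^2 .$$

The vector $(v_i(x))_i$ takes $O(N^{d+1})$ values as $x$ varies. By the tail bound of Theorem 4, some outcome also has $\sup|e|\le C\sqrt{\lambda K_1}$. This is $o(S\rho)$, because $b\ge2$.

By (7) and (8), a misclassified point with $|x|\le1.1$ has $|s|\le C\varepsilon$ or $|e|\ge cS|s|$. There is thus no such point with $|s|>\rho$. The integral of $|s|$ over these points is at most $C\varepsilon^2+C\|e\|_{\mathcal H}^2/S^2\le C\varepsilon^2$.

*4. The outer region.* No positive kernel reaches beyond $|x|=1.4$. Divide the shell $1.1\le|x|\le1.4$ into a fixed number of cells of positive volume and diameter at most $r$. With probability at least $1-\varepsilon^2/2$, each holds at least $cN$ negative samples. From each cell add as many unused negative samples as were selected in step 3. This makes the output $-1$ on the shell, and adds negative votes only where $f^*=-1$. Now (1) completes the proof. ❑

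For $\beta\le d/2$, Theorem 5 reaches the optimal size with far fewer samples than Theorem 1. For smoother boundaries it stays at about $\varepsilon^{-2+2/d}$ kernels, whereas Theorem 1 goes down to $\varepsilon^{-1}$. The next theorem shows that in high dimension this difference is real, for each individual problem. Its use of finite differences follows an idea from discrepancy theory ([Chazelle 1995]). A lower bound for selecting units in a different model is given in [Ferré 2026].

**Theorem 6:** *Let $d\ge30$ and $\beta\ge d/2$, and let the problem belong to $\mathcal P(\beta,L)$. With probability at least $1-C/N$, every subnetwork of any size $K\ge1$ and any radius $r\le L$ satisfies*

$$\mathcal E\ \ge\ c\,K^{-1}N^{-140/(d-4)} .$$

*The constants do not depend on $r$.*

**proof:** We may assume that $N$ is large. Put

$$\Delta=N^{-5/(d-4)},\qquad\eta=\Delta^4,\qquad M=\lfloor d/3\rfloor,\qquad\varepsilon=c_0\Delta^{11}K^{-1/2},$$

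with $c_0$ small. On a graph patch of $\Gamma$, let $(u,t)$ stand for the point $(u,g(u)+t)$, with $t>0$ on the positive side. Only samples with $|x_i|\le L+2$ matter. Let $\phi_i(u,t)$ be the squared distance from $(u,t)$ to $x_i$, minus $r^2$. Its derivatives of orders 1 to $M+1$ are bounded.

*1. General position.* For $o$ in a fixed disc inside the patch, let $y_i=\nabla_u\phi_i(o,0)$. Call $o$ *generic* if every $y_i$ is at distance at least $\Delta$ from the span of any three or fewer others. This does not depend on $r$ or on the subset. The $y_i$ are independent, with bounded density on a bounded set. So a given $o$ fails with probability at most $CN^4\Delta^{D-3}=C/N$. By Fubini's theorem and Markov's inequality, with probability at least $1-C/N$ half of the disc is generic. Fix a generic $o$ and a subnetwork.

*2. A window.* Let $\ell_j=c_1\Delta8^{-j}$ with $c_1$ small. Let $\mu_j$ count the selected kernels with $|\phi_i(o,0)|\le2\ell_j|y_i|$. Since $\Delta^dN<1$, some $j\le d$ has $\mu_{j+1}\ge\Delta\mu_j$. Write $\ell=\ell_j$ and $\mu=\mu_j$.

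For $|v|\le3/2$ and $|t|\le\varepsilon$, the function $\phi_i(o+\ell v,t)/(\ell|y_i|)$ and its gradient in $v$ are within $1/(10d)$ of those of the affine function

$$\frac{\phi_i(o,0)}{\ell|y_i|}+\frac{\langle y_i,v\rangle}{|y_i|}.$$

Thus only the $\mu$ counted kernels can change value in this window. Choose a coordinate direction $e$ such that at least $\mu_{j+1}/D$ of the kernels counted by $\mu_{j+1}$ have $|\langle y_i,e\rangle|\ge|y_i|/\sqrt D$.

Let $v$ be random, with a fixed smooth density that is positive exactly on the open unit ball. Fix $0<t\le\varepsilon$, and put $u_k=o+\ell(v+k\eta e)$. The $M$-th difference of the vote is

$$Z=\sum_{k=0}^M(-1)^k\binom MkF(u_k,t)=\sum_iZ_i,$$

where $Z_i$ is the contribution of kernel $i$. Each $Z_i$ is bounded, and is nonzero with probability at most $C\eta$. For the kernels just singled out, $\phi_i$ is monotone in direction $e$. Its zero lies between $u_0$ and $u_1$ with probability at least $c\eta$, and then $|Z_i|=1$.

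*3. The contributions do not cancel.* We claim that the product of two or four $Z_i$ with distinct indices has expectation $O(N^{-5})$.

Expand all factors but the first. Each resulting term is an $M$-th difference, with step $\eta$ in $a_1$, of

$$\Pr\big(\phi_i(o+\ell(v+a_ie),t)\le0\ \text{ for each of the chosen } i\big),\tag{9}$$

where the chosen indices are numbered from 1 and $0\le a_i\le M\eta$. Let $\Lambda$ be the matrix whose rows are the chosen $y_i$, followed by an orthonormal basis of their orthogonal complement. By genericity, $\|\Lambda^{-1}\|\le C/\Delta$.

In the vector $\Lambda v$, replace each entry $\langle y_i,v\rangle$ by $\big(\phi_i(o+\ell(v+a_ie),t)-\phi_i(o,t)\big)/\ell$, and then apply $\Lambda^{-1}$. This defines a change of variables with Jacobian $I+O(c_1)$. Its higher derivatives in $v$ are bounded, and those involving $a_1$ are $O(1/\Delta)$, up to order $M+1$. In the new variables the event in (9) does not depend on $a_1$, and the density has $M$-th derivative $O(\Delta^{-M})$ in $a_1$. The difference is therefore at most $C(\eta/\Delta)^M=C\Delta^{3M}\le CN^{-5}$, as claimed.

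It follows that $c\Delta^5\mu\le\mathbb EZ^2\le C\eta\mu$. For the fourth moment let $T_k=\sum Z_i^k$, so that $|T_k|\le C\mu$. Newton's identity reads

$$Z^4=24\sum_{i<j<k<l}Z_iZ_jZ_kZ_l+6Z^2T_2-3T_2^2-8ZT_3+6T_4 .$$

As $\mathbb E|Z|$ and $\mathbb ET_4$ are at most $C\eta\mu$, we get $\mathbb EZ^4\le C/N+C\eta\mu^2\le C\Delta^4\mu^2$ for $\mu\ge1$. The Paley–Zygmund inequality then gives

$$\Pr\big(|Z|\ge c\Delta^{5/2}\sqrt\mu\big)\ge c\Delta^6.\tag{10}$$

*4. Errors.* Suppose that all $2(M+1)$ points $(u_k,\pm t)$ are classified correctly. This is impossible if $\mu=0$. Otherwise,

$$0<F(u_k,t)\le F(u_k,t)-F(u_k,-t)\le Y_k,$$

where $Y_k$ counts the kernels containing exactly one of the two points. Hence $|Z|\le2^M\sum Y_k$. But $\mathbb EY_k\le C\mu t/(\ell\Delta)\le C\mu\varepsilon\Delta^{-2}$. By Markov's inequality, $2^M\sum Y_k$ reaches the threshold in (10) with probability at most $Cc_0\Delta^{13/2}$. For small $c_0$, one of the points is therefore misclassified with probability at least $c\Delta^6$.

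Integrate over the generic points $o$. There are only $O(1)$ possibilities for $(\ell,e,k)$. So for every $0<t\le\varepsilon$, the set of $u$ with an error at $(u,t)$ or $(u,-t)$ has area at least $c\Delta^6$. By (B),

$$\mathcal E\ge c\Delta^6\int_0^\varepsilon t\,dt\ge c\Delta^{28}/K,$$

which is the stated bound. ❑

## Generalization Capabilities of the Selected Networks

So far we have shown that good subsets exist, using knowledge of the distribution. *Can such a subset be found from the data alone, without statistical loss?* As in [Kraaijveld 1991], we keep the candidate with the fewest errors on the test set. The rate below is the one found in [Mammen 1999] for smooth boundaries. What is new is that it is reached by deleting kernels, and with so few of them left.

**Theorem 7:** *Let $\beta>2$, $\beta\ge d/6$ and $b=\min(\beta,d/2)$. Let $N=m=n$ be large, and put*

$$\varepsilon=\Big(\frac{\ln^6n}{n}\Big)^{\beta/(3\beta+D)},\qquad K=C\lambda^5\varepsilon^{-D/b}.$$

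*From the learning set and the parameters $\beta,L,r$ one can form a list of subnetworks of size at most $K$, such that the member $\hat f$ with the fewest test errors satisfies*

$$\mathbb E\,\mathcal E(\hat f)\le C\Big(\frac{\ln^6n}{n}\Big)^{2\beta/(3\beta+D)}$$

*for every problem in $\mathcal P(\beta,L)$. For $\beta\le d/2$ the list may consist of all subsets of size at most $K$. If $L$ is large enough, no classification rule has expected excess error below $c\,n^{-2\beta/(3\beta+D)}$ throughout the class.*

**proof:** We have $n=\varepsilon^{-3-D/\beta}\ln^6n$. Since $\beta\ge d/6$, we have $(3d-2)/(2b)\le3+D/\beta$, so Theorem 5 applies. We construct a list $\mathcal L$ with $\ln|\mathcal L|\le C\lambda^6\varepsilon^{-D/\beta}$ which contains a member with $\mathcal E\le C\varepsilon^2$ whenever the conclusion of that theorem holds. For $\beta\le d/2$, the list of all subsets has these properties.

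Let $\beta>d/2$. Each boundary consists of a bounded number of $C^\beta$ graphs. By the entropy bound of [Kolmogorov 1959], the signed distance functions of the class have an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-D/\beta})$ members. For each member $s'$, put in the list a subnetwork that minimizes

$$I_{s'}(f)=\int_{f\ne\mathrm{sgn}\,s'}|s'|\,dx$$

among those with at most $K$ centres, all in $|x|\le3/2$. If $\|s-s'\|_\infty\le\varepsilon$, splitting the integral at $|s|=2\varepsilon$ gives $I_{s'}\le2I_s+C\varepsilon^2$, and likewise with $s$ and $s'$ exchanged. By Theorem 5 and (1), the subnetwork listed for this $s'$ has $\mathcal E\le C\varepsilon^2$.

Now condition on the learning set. Let $\hat{\mathcal E}(f)$ be the frequency of test errors of $f$ minus that of $f^*$. By (2), each term of this average has variance at most $C\sqrt{\mathcal E(f)}$. Put $a=\ln(2n|\mathcal L|)/n$, so that $a\le C\varepsilon^3$. By Bernstein's inequality, with probability at least $1-1/n$ all members of the list satisfy

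$$|\hat{\mathcal E}-\mathcal E|\le C\mathcal E^{1/4}a^{1/2}+Ca\le\tfrac12\mathcal E+Ca^{2/3}.$$

Hence $\mathcal E(\hat f)\le3\min_{\mathcal L}\mathcal E+C\varepsilon^2$. The exceptional events have total probability $O(\varepsilon^2)$, which proves the upper bound.

For the lower bound, use the problems in the proof of Theorem 2(a). Changing one $z_j$ changes the distribution by a squared Hellinger distance of at most $C\varepsilon'^3\rho^D$. On $W_j$, the excess errors of any classifier under the two alternatives sum to at least $c\varepsilon'^2\rho^D$. Choose $\varepsilon'$ so that $n\varepsilon'^{3+D/\beta}$ is a small constant. Assouad's lemma ([Tsybakov 2009]) then gives an expected excess error of at least $c\varepsilon'^2$. ❑

By Theorem 2(a), the size in Theorem 7 is optimal up to logarithms when $\beta\le d/2$. For larger $\beta$ it is about $\varepsilon^{-2+2/d}$. Since then $n\le\varepsilon^{-5}$, Theorem 6 shows that with this learning set the exponent can be improved by at most $O(1/d)$.

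## Discussion

Kraaijveld and Duin obtained a smaller capacity than that of a general network by giving up free positions and free weights, and they expected to pay for this in approximation power. For smooth boundaries and a large learning set, Theorems 1 and 2 show that nothing is paid in the exponent. Free centres, individual radii, real weights and further layers together save at most logarithmic factors in the worst case. For $\beta\le d-1$ the same is true of connections that skip layers.

The price of selection lies in the learning set instead. The capacity bound depends on $N$ only through $\log N$, but the attainable error depends on it much more strongly. With about $K^d$ samples, a sufficiently smooth problem allows an excess error of about $K^{-2}$. With $N=K^{o(d)}$ samples, Theorem 6 limits the exponent to $1+o(1)$ as $d$ grows.

The best subsets also need not imitate the Parzen estimate. Our radius stays fixed, so the full Parzen classifier is in general not even consistent. Yet for $\beta\ge d/2$ the subnetwork of Theorem 7 converges faster than $n^{-2/5}$ in every dimension $d\ge4$. As for editing, Theorem 1 uses only samples that ideal editing would keep, whereas the construction in Theorem 5 draws on both classes throughout their overlap.

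The results have several limitations. They are not distribution-free, and their constants may grow rapidly with $d$. The logarithmic gaps remain. Theorem 7 assumes that $\beta$ and $L$ are known, gives no efficient search, and does not cover $2<\beta<d/6$, a range which is empty for $d\le12$. Finally, the constant 140 makes Theorem 6 informative only in very high dimension, and the exact trade-off between $K$ and $N$ for $\beta>d/2$ is not determined here.

## Literature

- [Bansal 2019] Bansal, N., "On a Generalization of Iterated and Randomized Rounding", Proc. STOC, 2019; arXiv:1811.01597.
- [Baum 1989] Baum, E.B., and Haussler, D., "What Size Net Gives Valid Generalization?", Neural Computation, Vol. 1, 1989.
- [Chazelle 1995] Chazelle, B., Matoušek, J., and Sharir, M., "An Elementary Approach to Lower Bounds in Geometric Discrepancy", Discrete Comput. Geom., Vol. 13, 1995.
- [Dudley 1974] Dudley, R.M., "Metric Entropy of Some Classes of Sets with Differentiable Boundaries", J. Approx. Theory, Vol. 10, 1974.
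- [Dwivedi 2024] Dwivedi, R., and Mackey, L., "Kernel Thinning", J. Machine Learning Research, Vol. 25, 2024.
- [Ehrenpreis 1960] Ehrenpreis, L., "Solution of Some Problems of Division IV", Amer. J. Math., Vol. 82, 1960.
- [Ferré 2026] Ferré, D., Giroire, F., Mallmann-Trenn, F., and Natale, E., "Structured vs. Unstructured Pruning: An Exponential Gap", arXiv:2603.02234.
- [Floater 1996] Floater, M.S., and Iske, A., "Multistep Scattered Data Interpolation Using Compactly Supported Radial Basis Functions", J. Comput. Appl. Math., Vol. 73, 1996.
- [Fukunaga 1989] Fukunaga, K., and Hayes, R.R., "The Reduced Parzen Classifier", IEEE Transactions on PAMI, Vol. 11, 1989.
- [Hall 2005] Hall, P., and Kang, K.-H., "Bandwidth Choice for Nonparametric Classification", Ann. Statist., Vol. 33, 2005.
- [Kolmogorov 1959] Kolmogorov, A.N., and Tikhomirov, V.M., "ε-Entropy and ε-Capacity of Sets in Function Spaces", Uspekhi Mat. Nauk, Vol. 14, 1959.
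- [Kong 2025] Kong, I., Chen, J., Langer, S., and Schmidt-Hieber, J., "On the Expressivity of Deep Heaviside Networks", arXiv:2505.00110.
- [Kraaijveld 1991] Kraaijveld, M.A., and Duin, R.P.W., "Generalization Capabilities of Minimal Kernel-Based Networks", Proc. IJCNN, 1991.
- [Logvinenko 1974] Logvinenko, V.N., and Sereda, Ju.F., "Equivalent Norms in Spaces of Entire Functions of Exponential Type", Teor. Funktsii Funktsional. Anal. i Prilozhen., Vol. 20, 1974.
- [Mammen 1999] Mammen, E., and Tsybakov, A.B., "Smooth Discrimination Analysis", Ann. Statist., Vol. 27, 1999.
- [Mao 2024] Mao, T., Siegel, J.W., and Xu, J., "Approximation Rates for Shallow ReLU^k Neural Networks on Sobolev Spaces via the Radon Transform", arXiv:2408.10996.
- [Matoušek 1996] Matoušek, J., "Improved Upper Bounds for Approximation by Zonotopes", Acta Math., Vol. 177, 1996.
- [Maz'ya 2007] Maz'ya, V., and Schmidt, G., "Approximate Approximations", American Mathematical Society, 2007.
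- [Petersen 2018] Petersen, P., and Voigtlaender, F., "Optimal Approximation of Piecewise Smooth Functions Using Deep ReLU Neural Networks", Neural Networks, Vol. 108, 2018.
- [Phillips 2020] Phillips, J.M., and Tai, W.M., "Near-Optimal Coresets of Kernel Density Estimates", Discrete Comput. Geom., Vol. 63, 2020.
- [Siegel 2023] Siegel, J.W., "Optimal Approximation of Zonoids and Uniform Approximation by Shallow Neural Networks", arXiv:2307.15285.
- [Tsybakov 2009] Tsybakov, A.B., "Introduction to Nonparametric Estimation", Springer, 2009.
- [Yang 2024] Yang, Y., and Zhou, D.-X., "Optimal Rates of Approximation by Shallow ReLU^k Neural Networks and Applications to Nonparametric Regression", Constructive Approximation, 2024.
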